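\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Next}{{\circ}}
\newcommand{\prev}{{\bullet}}
\newcommand{\wnext}{\widehat{\circ}}
\newcommand{\wprev}{\widehat{\bullet}}
\newcommand{\alw}{\square}
\newcommand{\alwP}{\blacksquare}
\newcommand{\ev}{\lozenge}
\newcommand{\Fin}{\mathsf{F}}
\newcommand{\Ini}{\mathsf{I}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Aux}{\mathcal{X}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\Lev}{\mathcal{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\tot}{\mathit{tot}}
\newcommand{\anc}{\mathit{anc}}
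\newcommand{\Th}{\mathrm{Th}}
\newcommand{\TELf}{\ensuremath{\mathrm{TEL}_f}}

\title{Auxiliary Atoms in Temporal Answer Set Programming\\ on Finite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many auxiliary atoms it takes to rewrite a formula of
Temporal Equilibrium Logic on finite traces into finitely many rules, preserving
strong equivalence. Bodies and heads may contain temporal operators and negation,
but no other implications. In propositional Answer Set Programming the answer is
zero. We show that in the temporal case it is exactly one. A single auxiliary atom
allows for a polynomial-time translation. Without it, no format that keeps
implications under boundedly many temporal operators suffices, and it is undecidable
whether a given formula can be rewritten into rules, even if it mentions only one atom.
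We then turn to past-future rules, whose bodies look backward and whose heads look
forward. With auxiliary atoms, they express exactly a decidable class of causal
formulas. For such formulas over $n$ atoms, $\frac12\log_2 n+O(1)$ auxiliary atoms are
sufficient and, in the worst case, necessary. Finally, with one auxiliary atom and one
fixed backward rule, past-future rules express all formulas on traces of length at
least $\log_2 n+O(\log\log n)$, and the leading term of this bound is optimal.
\end{abstract}

\section{Introduction}

Rules are the working format of Answer Set Programming (ASP). In the propositional
case, this format costs nothing in expressiveness, since every theory is strongly
equivalent to a logic program over the same atoms \citep{cabfer07}. Classical temporal
logic has a comparable result. By the separation theorem of \citet{gabbay87}, every
formula of Linear Temporal Logic (LTL) can be rewritten, again over the same atoms,
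into implications that lead from the past to the future. Temporal Equilibrium Logic
(TEL; see \citealp{aguado23}) combines ASP with LTL, so one might expect it to inherit
both results.

The known normal forms for TEL, however, enlarge the alphabet. Those of
\citet{cabalar10} for infinite traces and of \citet{cakascsc18} for finite traces
(\TELf) use an auxiliary atom for each subformula, and a recent metric extension
follows the same method \citep{dieguez26}. New atoms are clearly needed there,
because each rule relates only two adjacent states. But \citet{cakascsc18}, following
Gabbay, also single out a much richer format. In their \emph{past-future rules}, the
body is any past formula and the head is any future formula, provided that neither
contains implications other than negations. A subclass with present-time heads has
since been analyzed by means of loop formulas \citep{cadilasc23}. To our knowledge,
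it has not been asked which formulas these rules can replace, or whether rules of such
generality still need auxiliary atoms.

We answer both questions for \TELf{} under strong equivalence. Auxiliary atoms remain
necessary even if past and future operators may be mixed freely in bodies and heads.
In fact, over a single atom, implications may have to be nested under arbitrarily many
temporal operators, and it is undecidable whether a formula can be written as rules.
On the other hand, one auxiliary atom removes all these obstacles, whatever the size
of the formula and of its alphabet.

The direction of time has its own price. We show that past-future rules with auxiliary
atoms express exactly the formulas that we call causal, and we determine the number of
auxiliary atoms needed in the worst case up to an additive constant. It is half the
logarithm of the size of the alphabet. If we also admit the single rule
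$\alw\ev x\to x$, which carries one bit from the last state to the first, then the one
auxiliary atom $x$ suffices for all formulas, except on traces of at most logarithmic
length. This exception cannot be avoided.

Our negative results start from the work of \citet{kuperberg23}, who showed that
monotone first-order properties of words need not have negation-free definitions, and
that the existence of such a definition is undecidable. This alone does not cover rules,
which use their bodies negatively. We extend both of his results to formulas with any
fixed number of quantifier layers, and arbitrary negations, on top of the negation-free
ones. The argument follows the game method of \citet{thomas84} for the dot-depth
hierarchy. Our constructions combine the saturation technique of \citet{eitgot95}, the
check digits of \citet{berger61} and the pseudo-complements of \citet{berkowitz82}.
That logarithmically many bits can stand in for all negations goes back to
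\citet{markov58}, and spreading several bits along one predicate to \citet{thomas82}.

We begin by fixing the rule formats and the notion of equivalence. Then we present the
results without auxiliary atoms, followed by those with auxiliary atoms. All proofs are
given in the appendix.

\section{Temporal Rules on Finite Traces}

We adopt the setting of \citet{cakascsc18}. Let $\At$ be an alphabet of $n\geq1$ atoms.
Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$, the past operators
$\prev$ (previous), $\mathsf S$ (since), $\mathsf T$ (trigger), and the future
operators $\Next$ (next), $\mathsf U$ (until), $\mathsf R$ (release). We use the
abbreviations
\[
\begin{array}{lll}
\neg\varphi=\varphi\to\bot & \Ini=\neg\prev\top & \Fin=\neg\Next\top\\
\top=\neg\bot & \wprev\varphi=\prev\varphi\vee\Ini & \wnext\varphi=\Next\varphi\vee\Fin\\
\ev\varphi=\top\mathbin{\mathsf U}\varphi\qquad &
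\alwP\varphi=\bot\mathbin{\mathsf T}\varphi\qquad &
\alw\varphi=\bot\mathbin{\mathsf R}\varphi
\end{array}
\]
and $\tot_{\At}=\bigwedge_{a\in\At}(a\vee\neg a)$. Logarithms are to base 2.

A \emph{trace} $\bT$ of length $\lambda\in\mathbb N$ is a sequence
$T_0,\dots,T_\lambda$ of subsets of $\At$. Traces are compared and joined pointwise.
An \emph{HT-trace} is a pair $M=\tuple{\bH,\bT}$ with $\bH\leq\bT$, and we refer to
$\bH$ and $\bT$ as its here-part and there-part. We also view $M$ as a word whose
letters are the \emph{states} $\tuple{H_k,T_k}$. A state or an HT-trace is \emph{total}
if its two parts coincide. We write $\tuple{\bH,\bT}\sqsubseteq\tuple{\bH',\bT}$ if
$\bH\leq\bH'$.

We have $M,k\models a$ iff $a\in H_k$. All connectives other than $\to$ are evaluated
as in LTL on finite traces. Finally, $M,k\models\varphi\to\psi$ iff
$M',k\not\models\varphi$ or $M',k\models\psi$ for both $M'=M$ and
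$M'=\tuple{\bT,\bT}$. Whatever holds in $\tuple{\bH,\bT}$ also holds in
$\tuple{\bT,\bT}$ (persistence), so $\neg\varphi$ holds iff $\varphi$ fails in
$\tuple{\bT,\bT}$. A \emph{model} of a theory satisfies all its formulas at time $0$.
A trace $\bT$ is a \emph{temporal stable model} if $\tuple{\bT,\bT}$ is a model and no
$\tuple{\bH,\bT}$ with $\bH<\bT$ is. A formula is \emph{monotone} if its set of models
is upward closed under $\sqsubseteq$.

The following terminology extends that of \citet{litatu99}.

\begin{definition}[Nested and past-future programs]
A \emph{nested expression} is a formula all of whose implications are negations.
A \emph{nested rule} has one of the forms
\[
B\to A,\qquad \wnext\alw(B\to A),\qquad \alw(\Fin\to(B\to A)),
\]
where $B$ and $A$ are nested expressions. It is a \emph{past-future rule} if $B$ has no
future operators and $A$ has no past operators. A \emph{nested} or \emph{past-future
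program} is a finite set of rules of the respective kind.
\end{definition}

In a program, $\alw(B\to A)$ stands for the first two rules together. Since negations
depend only on the there-part, the truth of a nested expression at a time point is
preserved upward along $\sqsubseteq$.

To cover other conceivable formats, let the \emph{implication depth} of a formula be
the least $d$ such that no implication other than a negation lies in the scope of more
than $d$ temporal operators. Nested rules have implication depth at most $2$, however
deeply their bodies and heads are nested.

We compare formulas and programs by strong equivalence modulo auxiliary atoms, the
notion preserved by the normal form of \citet{cakascsc18}.

\begin{definition}[Expressing a formula]
Let $\varphi$ be a formula over $\At$, and let $P$ be a finite theory over
$\At\cup\Aux$, where $\Aux$ is a finite set of \emph{auxiliary atoms} disjoint from
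$\At$. Then $P$ \emph{expresses $\varphi$ at length $\lambda$} if, for every theory
$\Gamma$ without auxiliary atoms, deleting $\Aux$ from the temporal stable models of
$P\cup\Gamma$ of length $\lambda$ yields exactly those of $\{\varphi\}\cup\Gamma$.
It \emph{expresses} $\varphi$ if it does so at every length.
\end{definition}

For $\Aux=\emptyset$, this amounts to having the same models (Lemma~\ref{lem:context}).
Our constructions even give a bijection between temporal stable models, although our
lower bounds do not assume one.

\section{Rules without Auxiliary Atoms}

Consider the sentence \emph{``At some point there is a shot, which fails if the gun is
unloaded''}:
\begin{equation}\label{f:gun}
\ev\big(\mathit{shoot}\wedge(\mathit{unloaded}\to\mathit{fail})\big).
\end{equation}
At each fixed length, this is a propositional formula and can be turned into a program.
But no single program works for all lengths.

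\begin{proposition}\label{prop:gun}
No nested program expresses \eqref{f:gun} without auxiliary atoms.
\end{proposition}

One might respond by admitting formulas like \eqref{f:gun} as a further type of rule.
Alternatively, one might hope that monotone formulas are better behaved, since at each
fixed length they are equivalent to nested expressions. Neither approach succeeds.

\begin{theorem}[No normal form of bounded depth]\label{thm:depth}
For every $d$, there is a monotone formula over one atom that no formula of implication
depth at most $d$ expresses without auxiliary atoms.
\end{theorem}

Hence no finite list of rule schemata, to be instantiated with nested expressions, gives
a normal form over the original alphabet. Moreover, we cannot recognize the formulas
that do have a rule form.

\begin{theorem}[Undecidability]\label{thm:undec}
It is undecidable whether a given monotone formula over one atom is expressed, without
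auxiliary atoms, by a past-future program. The same holds for nested programs and, for
each fixed $d$, for formulas of implication depth at most $d$.
\end{theorem}

\begin{corollary}\label{cor:size}
Among the formulas that some nested program expresses without auxiliary atoms, the size
of a smallest such program is not bounded by any computable function of the size of the
formula.
\end{corollary}

\section{Rules with Auxiliary Atoms}\label{sec:aux}

The picture changes completely once a single new atom is available.

\begin{theorem}[One auxiliary atom]\label{thm:one}
Every formula $\varphi$ over $n$ atoms is expressed by a nested program with one
auxiliary atom. The program can be computed in time polynomial in $|\varphi|$ and $n$.
\end{theorem}

What nested expressions lack is a way to test that an atom is absent from $\bH$.
We call a nested expression $\bar a$ a \emph{decoder} for $a$ in an HT-trace if it holds
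exactly at the time points $k$ with $a\notin H_k$. Given decoders, implications can be
eliminated. Let $\varphi^c$ be the nested expression obtained from $\varphi$ by writing
each implication $\alpha\to\beta$ as $\neg\alpha\vee\beta$.

\begin{definition}[Elimination of implications]\label{def:elim}
Given a nested expression $\bar a$ for each $a\in\At$, we define $\varphi^+$ and
$\varphi^-$ by $a^+=a$, $a^-=\bar a$, $\bot^+=\bot$, $\bot^-=\top$ and
\[
(\alpha\to\beta)^+=\neg\neg(\alpha\to\beta)^c\wedge(\alpha^-\vee\beta^+),\qquad
(\alpha\to\beta)^-=\neg(\alpha\to\beta)^c\vee(\alpha^+\wedge\beta^-).
\]
Both maps distribute over all other connectives. In doing so, $(\cdot)^+$ keeps the
connective, whereas $(\cdot)^-$ swaps $\wedge/\vee$, $\mathsf U/\mathsf R$ and
$\mathsf S/\mathsf T$, and turns $\Next$ and $\prev$ into $\wnext$ and $\wprev$.
\end{definition}

In an HT-trace in which each $\bar a$ is a decoder, an immediate induction shows that
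$\varphi^+$ holds exactly where $\varphi$ holds, and $\varphi^-$ exactly where it fails.

We obtain decoders by counting. If exactly $R$ members of a list are true, then a
member is false iff at least $R$ of the others are true. The auxiliary atom $x$ supplies
check digits that keep such a count constant. For a list $\Lst$ of formulas, let
$\Th_t(\Lst)$ be built from its members, $\top$ and $\bot$ with $\wedge$ and $\vee$, and
state that at least $t$ members hold. Such a formula can be computed in polynomial time
from a sorting network of logarithmic depth \citep{aks83}.

Let $r$ be least with $2^r>2n(r+2)$, and put
\[
m=r+2=\log n+O(\log\log n),\qquad R=2^r-1\geq 2mn .
\]
For $\lambda\geq m$, write $\lambda=t+bm$ with $0\leq t<m$. Let $\bX_\lambda$ be the
trace over $\{x\}$ with truth values
\[
1\,0^t\,(0\,1^{r+1})^b .
\]
The last positions of the $b$ groups are called \emph{anchors}, and the $r$ positions
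before an anchor carry its check digits. With
$g=\neg x\wedge\bigwedge_{j=1}^{m-1}\Next^jx$, the traces $\bX_\lambda$ are exactly the
LTL models of
\[
\pi=x\wedge\bigvee_{t<m}\Big(\bigwedge_{j=1}^{t}\Next^j\neg x\;\wedge\;
\Next^{t+1}\big(g\wedge\alw(\neg g\vee\Next^{m-1}\wnext g)\big)\Big),
\]
and their anchors are the time points satisfying
$\anc=\bigwedge_{j=0}^{r}\prev^j\neg\neg x$.
Let the list $\Lst$ contain $\prev^ja$ for each $a\in\At$ and $0\leq j<2m$, and
$2^{j-1}$ copies of $\prev^jx$ for each $1\leq j\leq r$. We apply
Definition~\ref{def:elim} with
\begin{equation}\label{f:dec}
\bar a=\bigvee_{j<2m}\Next^j\big(\anc\wedge\Th_R(\Lst\setminus\prev^ja)\big).
\end{equation}
At all lengths $\lambda\geq m$, formula $\varphi$ is then expressed by five rules:
\begin{gather}
\top\to\neg\neg\pi\wedge\neg\neg\varphi^c\wedge\alw(\neg\anc\vee\Th_R(\Lst))
        \wedge(\alw\ev x\vee\varphi^+)\label{r:fact}\\
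\wnext\alw\big(\anc\wedge\Th_{R+1}(\Lst)\to\alw\ev x\big)\label{r:over}\\
\alw\big(\Fin\to(\alwP\tot_{\At}\to x)\big)\label{r:final}\\
x\to\alw\tot_{\At\cup\{x\}}\label{r:sat}\\
\alw\ev x\to x\label{r:back}
\end{gather}
On a finite trace, $\alw\ev x$ says that $x$ holds in the last state. This serves as an
alarm. Rule \eqref{r:back} carries it to the first state, where \eqref{r:sat} makes the
whole HT-trace total. Thus a non-total model must have the count $R$ at every anchor and
must satisfy $\varphi^+$. Lengths below $m$ are handled by some further rules in the
proof.

Rule \eqref{r:back} derives the past from the future. We now determine what can be done
without any such rule. For an HT-trace $\tuple{\bH,\bT}$, let $\bH^{[k]}$ agree with
$\bH$ up to and including time $k$, and with $\bT$ afterward.

\begin{definition}[Causal formula]
A formula is \emph{causal} if, for each of its models $\tuple{\bH,\bT}$ and each time
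point $k$, the HT-trace $\tuple{\bH^{[k]},\bT}$ is also a model.
\end{definition}

Informally, granting everything that is assumed about the future never forces a new
conclusion about the past. Formula \eqref{f:gun} and all monotone formulas are causal,
whereas $\Next a\to a$ is not. For lower bounds, we use the following formula over
$\At=\{a_1,\dots,a_n\}$:
\[
\theta_n=\Next\tot_{\At}\vee\bigwedge_{i=1}^n(\Next a_i\to a_i).
\]

\begin{theorem}[Past-future programs]\label{thm:causal}\
\begin{enumerate}
\item A formula is expressed by a past-future program with auxiliary atoms iff it is
causal. This property is decidable.
\item For a causal formula over $n$ atoms, $\lceil\frac12\log(2n+1)\rceil+3$ auxiliary
atoms suffice.
\item Formula $\theta_n$ is causal, and a past-future program that expresses it at even
one length $\lambda\geq1$ needs at least $\frac12\log n$ auxiliary atoms.
\end{enumerate}
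\end{theorem}

The two bounds differ by less than $5$. The number grows with $n$ because, without a
backward rule, check digits cannot be spread over time when $\bH$ differs from $\bT$ in
only two adjacent states. Rule \eqref{r:back} alone removes both this cost and the
restriction to causal formulas, provided that the trace has room for the digits.

\begin{theorem}[One backward rule]\label{thm:back}
For every formula $\varphi$ over $n$ atoms, there is a past-future program $P$ of four
rules such that $P\cup\{\alw\ev x\to x\}$ expresses $\varphi$, with the single auxiliary
atom $x$, at all lengths $\lambda\geq m=\log n+O(\log\log n)$.
For $\varphi=\theta_n$, no past-future program over $\At\cup\{x\}$ achieves this at any
length $\lambda$ with $1\leq\lambda<\log n-1$.
\end{theorem}

\section{Discussion and conclusions}

Neither the theorem of Cabalar and Ferraris nor Gabbay's rule form carries over to
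\TELf{} under strong equivalence. We have determined what it takes to restore them. The
former needs one auxiliary atom. The latter holds precisely for causal formulas, with
$\frac12\log n+O(1)$ auxiliary atoms. It extends to all formulas on sufficiently long
traces with one auxiliary atom and one fixed backward rule. In particular, the
past-future format of \citet{cakascsc18} has a simple and decidable semantic
characterization when auxiliary atoms are allowed, and no decidable one otherwise.

The results also bear on forgetting. In propositional ASP, if an atom can be forgotten
from a program so that the result is a formula, then the result can also be written as a
program. For the nested programs over $\{a,x\}$ that Theorem~\ref{thm:one} produces, $x$
can always be forgotten in the first sense. By Theorem~\ref{thm:undec}, it is
undecidable whether it can be forgotten in the second.

Our translations measure expressiveness and are not designed for solving. We claim a
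polynomial size bound only in Theorem~\ref{thm:one}, since
Theorems~\ref{thm:causal} and~\ref{thm:back} pass through first-order logic. The size of
past-future programs with few auxiliary atoms remains open, as do the corresponding
questions for infinite traces.

\appendix
\section{Proofs}

\subsection*{Positive first-order logic}

We read an HT-trace as a linear order with three unary predicates for each atom $a$.
Predicate $a^h(y)$ means $a\in H_y$, $a^t(y)$ means $a\in T_y$, and $a^f(y)$ means
$a\notin T_y$. Likewise, a word over a powerset $2^Q$ has one predicate for each element
of $Q$. A first-order formula is \emph{positive} if it is built from unary predicates,
$\leq$, $<$ and truth constants with $\wedge,\vee,\exists,\forall$. A language is
positive if a positive sentence defines it. On HT-traces, a formula without predicates
$a^h$ can always be made positive by pushing negations inward.

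Write $u\preceq_k v$ if every positive sentence of quantifier rank at most $k$ that holds
in $u$ holds in $v$. We use the following published results.

\begin{itemize}
\item[(K1)] We have $u\preceq_k v$ iff Duplicator wins the $k$-round
Ehrenfeucht--Fra\"iss\'e game in which the order must be preserved, and every predicate
true at a chosen position of $u$ must be true at its partner in $v$. A language $L$ is
not positive iff for every $k$ there are $u\in L$ and $v\notin L$ with $u\preceq_k v$
\citep[Theorem 3.7 and Corollary 3.8]{kuperberg23}.
\item[(K2)] Some upward closed first-order language over a powerset alphabet is not
positive. It is undecidable whether a given regular language over a given powerset
alphabet is positive \citep{kuperberg23}.
\item[(K3)] On nonempty finite words, each positive sentence is equivalent to an LTL
formula built from its predicates with
$\top,\bot,\wedge,\vee,\Next,\wnext,\mathsf U,\mathsf R$
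\citep[Theorem 20]{kupmor24}.
\end{itemize}

We also use classical facts on finite words (\citealp{kamp68}; see
\citealp{diegas08,straubing94}). First-order logic is decidable and translates
effectively into LTL. First-order definability of regular languages is decidable. For
$N\geq2^k$, the words $w^N$ and $w^{N+1}$ satisfy the same sentences of rank $k$.

Duplicator can combine strategies on separate factors. Hence $\preceq_k$ is compatible
with concatenation, and the following \emph{composition property} holds. Let
$c_1,\dots,c_t$ be letters and $p_i\preceq_k p_i'$ for all $i$. If a positive formula of
rank at most $k$ holds in $p_0c_1p_1\cdots c_tp_t$, with its free variables at the
displayed letters, then it holds in $p_0'c_1p_1'\cdots c_tp_t'$.

Let $\Lev_0$ consist of the Boolean combinations of positive formulas. Let $\Lev_{j+1}$
consist of the Boolean combinations of formulas $\psi$ and $\exists y\,\psi$ with
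$\psi\in\Lev_j$. The positive formulas from which a member of $\Lev_j$ is built are its
\emph{components}.

\begin{lemma}[Translation]\label{lem:fo}
For each temporal formula $\varphi$, there is a first-order formula $\varphi^h(y)$ that
holds at the same time points. It is positive if $\varphi$ is a nested expression, and
belongs to $\Lev_{2d}$ if $\varphi$ has implication depth at most $d$.
\end{lemma}

\begin{proof}
Truth in $\tuple{\bT,\bT}$ is expressed without predicates $a^h$, so both it and its
negation are positive. This covers negated formulas. Atoms, $\wedge$ and $\vee$ are
immediate. Each temporal operator is translated with two quantifiers and uses its
arguments positively. Finally, $(\alpha\to\beta)^h$ is the conjunction of
$\neg\alpha^h\vee\beta^h$ with a condition on $\tuple{\bT,\bT}$. Both claims follow by
induction.
\end{proof}

\begin{lemma}[Compilation]\label{lem:compile}\
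\begin{enumerate}
\item[(a)] Each positive sentence has the same models as some past-future rule
$\top\to A$.
\item[(b)] Let $c$ be a non-total state. Let $\beta(y)$ be a positive formula whose truth
at a time point does not depend on the here-part at later time points. Then the HT-traces
in which no occurrence of $c$ satisfies $\beta$ are the models of a past-future program.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply (K3), and replace $a^h,a^t,a^f$ by $a,\neg\neg a,\neg a$.

(b) Let $k$ be the rank of $\beta$. Up to equivalence, there are finitely many positive
sentences of rank at most $k$. So each set $\{w'\mid w\preceq_k w'\}$ is positive, and
there are finitely many such sets.

Consider a word $pcs$ in which $s$ is total and $\beta$ holds at the displayed $c$. By
(a), some nested expression $\gamma_s$ without past operators holds at a time point iff
the suffix $s'$ strictly after it satisfies $s\preceq_k s'$. Here we prefix the formula
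from (a) with $\wnext$ if the empty word qualifies, and with $\Next$ otherwise.
Symmetrically, some $\alpha_p$ without future operators tests $p\preceq_k p'$ for the
strict prefix $p'$. With $c=\tuple{H,T}$, take the rule
\[
\alw\Big(\alpha_p\wedge\bigwedge_{a\in H}a\wedge\bigwedge_{a\in T}\neg\neg a\wedge
\bigwedge_{a\notin T}\neg a\;\to\;\neg\gamma_s\vee\bigvee_{a\in T\setminus H}a\Big).
\]
Only finitely many such rules arise. As $H\neq T$, they hold in all total HT-traces.

Write $\hat s'$ for the total word with the same there-part as $s'$. The rule fails at
the displayed letter of $p'c's'$ iff $c'=c$, $p\preceq_k p'$ and $s\preceq_k\hat s'$. In
that case, $\beta$ holds in $p'c\hat s'$ by composition, and hence in $p'cs'$.
Conversely, if $\beta$ holds in $p'cs'$, then the rule for $p=p'$ and $s=\hat s'$ is in
the program and fails there.
\end{proof}

\subsection*{Contexts}

The next lemma adapts standard arguments for strong equivalence with projection
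\citep{eitowo05,aguado19}. Below, $\bH,\bT$ are traces over $\At$ and $\bY,\bX$ are
traces over $\Aux$.

\begin{lemma}[Contexts]\label{lem:context}
Consider only traces of a fixed length $\lambda$.
\begin{enumerate}
\item[(a)] Suppose that all models of $P$ have the form
$\tuple{\bH\cup\bY,\bT\cup\bX}$ for one fixed $\bX$, that their restrictions to $\At$ are
exactly the models of $\varphi$, and that $\bH=\bT$ implies $\bY=\bX$ in each of them.
Then $P$ expresses $\varphi$ at length $\lambda$.
\item[(b)] Suppose that $P$ expresses $\varphi$ at length $\lambda$ and that
$\tuple{\bT,\bT}$ is a model of $\varphi$. Then there is an $\bX$ such that, for all
$\bH\leq\bT$, the HT-trace $\tuple{\bH,\bT}$ is a model of $\varphi$ iff
$\tuple{\bH\cup\bY,\bT\cup\bX}$ is a model of $P$ for some $\bY\leq\bX$.
\end{enumerate}
In particular, for $\Aux=\emptyset$, $P$ expresses $\varphi$ iff both have the same models.
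\end{lemma}

\begin{proof}
(a) The hypotheses still hold after adding $\Gamma$ to both sides and its atoms to $\At$.
The total models $\bT$ and $\bT\cup\bX$ then correspond to each other. One has a model
with a strictly smaller here-part iff the other does.

(b) For $\bH<\bT$, let
\[
\gamma_{\bH}=\bigwedge_{i\leq\lambda,\ a\in H_i}\Next^ia\;\to
\bigvee_{i\leq\lambda,\ a\in T_i\setminus H_i}\Next^ia .
\]
Among the HT-traces with there-part $\bT$, only $\tuple{\bH,\bT}$ falsifies
$\gamma_{\bH}$. Let $\Gamma$ contain $\gamma_{\bH}$ for all non-total models
$\tuple{\bH,\bT}$ of $\varphi$. Then $\bT$ is stable for $\{\varphi\}\cup\Gamma$, so some
$\bT\cup\bX$ is stable for $P\cup\Gamma$. This settles the case $\bH=\bT$.

Let $\bH<\bT$. If $\tuple{\bH,\bT}$ is not a model of $\varphi$, then it satisfies
$\Gamma$, and stability excludes every $\bY$. If it is a model, remove $\gamma_{\bH}$
from $\Gamma$. Now $\bT$ is no longer stable, and so neither is $\bT\cup\bX$. The smaller
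model witnessing this must falsify $\gamma_{\bH}$, so it has the required form.

For $\Aux=\emptyset$, apply (a), and apply (b) in both directions.
\end{proof}

\subsection*{Rules without auxiliary atoms}

Fix $k$. Write $w\sim_0w'$ if $w\preceq_k w'$ and $w'\preceq_k w$. Write
$w\sim_{j+1}w'$ if $w\sim_jw'$ and, for every factorization $w=pcs$ with a letter $c$,
there is a factorization $w'=p'cs'$ with $p\sim_jp'$ and $s\sim_js'$, and vice versa.

\begin{lemma}\label{lem:sim}\
\begin{enumerate}
\item[(a)] Each $\sim_j$ is an equivalence relation compatible with concatenation.
\item[(b)] We have $w^N\sim_jw^{N+1}$ for $N\geq2^{k+j}$.
\item[(c)] Let $p_i\sim_jp_i'$ for all $i$. Then $p_0c_1p_1\cdots c_tp_t$ and
$p_0'c_1p_1'\cdots c_tp_t'$, with free variables at the displayed letters, satisfy the
same formulas of $\Lev_j$ whose components have rank at most $k$.
\end{enumerate}
\end{lemma}

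\begin{proof}
All parts go by induction on $j$. For (a), match a letter of a product inside the factor
containing it. For (b), we show that words agreeing on all sentences of rank $k+j$ are
$\sim_j$-equivalent. This is clear for $j=0$, and for the step, one round of the ordinary
Ehrenfeucht--Fra\"iss\'e game provides the matching factorization. For (c), the case $j=0$
is the composition property. In the step, a witness for $\exists y$ is either a displayed
letter or lies in some $p_i$, where the definition of $\sim_{j+1}$ matches it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gun}]
Suppose a nested program has the same models as \eqref{f:gun}. Its implications
$B\to A$ translate into $\Lev_0$. Let $k$ bound the rank of their components, and let
$N=2^k$. Consider the states $z\sqsubseteq u\sqsubseteq v$ whose there-part contains all
three atoms and whose here-parts are $\emptyset$, $\{\mathit{shoot}\}$ and
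$\{\mathit{shoot},\mathit{unloaded}\}$. Only $u$ satisfies the argument of $\ev$ in
\eqref{f:gun}.

Put $w_0=z^Nv^{N+1}$ and $w_1=z^Nuv^N$. Then
$w_0\preceq_k z^{N+1}v^N\preceq_k w_1\preceq_k w_0$, so $w_0\sim_0w_1$. Since $w_0w_0$ is
not a model, some $B\to A$ fails at a time point where its rule applies. By
Lemma~\ref{lem:sim}, it still fails there if we replace the other copy of $w_0$ by $w_1$,
which has the same length. But $w_0w_1$ and $w_1w_0$ are both models.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Given $d$ and a first-order sentence defining an upward closed language $L$ of nonempty
words over $2^Q$, one can compute a monotone formula $\varphi$ over one atom such that:
\begin{enumerate}
\item[(i)] if $L$ is positive, then $\varphi$ has the same models as a past-future rule
$\top\to A$;
\item[(ii)] otherwise, no formula of implication depth at most $d$ has the same models as
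$\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The languages.}
Write $\mathtt0,\mathtt1,\mathtt2$ for the states $\tuple{\emptyset,\emptyset}$,
$\tuple{\emptyset,\{a\}}$, $\tuple{\{a\},\{a\}}$, and let $\Sigma$ be the set of these.
The only strict comparison is $\mathtt1\sqsubset\mathtt2$. Let
$Q=\{q_1,\dots,q_\ell\}$, where we may assume $\ell\geq1$. Define a morphism by
$h(S)=\mathtt{20}c_1\cdots c_\ell$, where $c_i=\mathtt2$ if $q_i\in S$ and
$c_i=\mathtt1$ otherwise.

Let $s_j=\mathtt0^{j+2}$. Let $D_j$ be the set of nonempty words that have no factor
$s_j$ and neither begin nor end with $\mathtt0$. Put
\[
K_0=h(L)\subseteq D_0,\qquad
K_{j+1}=D_{j+1}\cap\Sigma^*s_jK_js_jK_js_j\Sigma^* .
\]
All $K_j$ are upward closed. They are also first-order definable, and positive if $L$
is. Indeed, the nonempty words in the image of $h$ are described by a local condition on
the positions of the zeros, together with the positive condition that each zero is
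preceded by $\mathtt2$. To define $K_0$, we further relativize the sentence for $L$ to
the zeros and read $q_i(y)$ as $a^h(y+i)$. To define $K_{j+1}$, we quantify over three
separators and relativize the sentence for $K_j$ to the two intervals between them.

For $w_1,\dots,w_M\in D_j$, the word
\[
[w_1,\dots,w_M]_j=\mathtt2\,s_j\,(w_1s_j)\cdots(w_Ms_j)\,\mathtt2
\]
lies in $D_{j+1}$. Its only occurrences of $s_j$ are the displayed ones. As
$K_j\subseteq D_j$, it lies in $K_{j+1}$ iff two consecutive $w_i$ lie in $K_j$.

\emph{The formula.}
Let $D=2d+1$ and $K=K_{D+1}$. By Kamp's theorem, $K$ is defined by an LTL formula built
from tests for the three letters with $\top,\bot,\wedge,\vee,\Next,\wnext,\mathsf U$ and
$\mathsf R$. Let $\tau=\alwP\alw(a\vee\neg a)$, which holds at any time point iff the
HT-trace is total. Replacing the tests for $\mathtt0,\mathtt1,\mathtt2$ by $\neg a$,
$\neg\neg a\wedge(a\to\tau)$, $a$ gives a formula $\chi$ that defines $K$ on non-total
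HT-traces. Replacing them by $\neg a,\bot,a$ gives a formula $\chi'$ that defines $K$ on
total ones. Since $K$ is upward closed, it is the set of models of
\[
\varphi=\neg\neg\chi'\wedge(\tau\vee\chi).
\]
Now (i) follows from Lemma~\ref{lem:compile}(a).

\emph{The lower bound.}
Assume that $L$ is not positive and that $K$ is the set of models of a formula of
implication depth at most $d$. By Lemma~\ref{lem:fo}, with one more quantifier for time
$0$, a sentence in $\Lev_D$ defines $K$. Let $k\geq1$ bound the rank of its components,
and let $N=2^{k+D}$. For $1\leq j\leq D+1$, we construct
\begin{equation}\label{f:pair}
u_j\in K_j\quad\text{and}\quad v_j\in D_j\setminus K_j\quad\text{with}\quad
u_j\sim_{j-1}v_j .
\end{equation}
For $j=D+1$, this contradicts Lemma~\ref{lem:sim}(c).

By (K1), there are $u\in L$ and $v\notin L$ with $u\preceq_k v$, and $v$ is nonempty
because $k\geq1$. Put $u_0=h(u)\in K_0$ and $v_0=h(v)\in D_0\setminus K_0$. Then
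$u_0\preceq_k v_0$, since Duplicator can choose blocks by the strategy for $u,v$ and copy
the offsets. Let $z$ result from $u_0$ by changing every $\mathtt2$ to $\mathtt1$. Then
$z\preceq_k u_0$, and $z\in D_0\setminus K_0$ because it begins with $\mathtt1$. Writing
$w^{(N)}$ for a list of $N$ copies of $w$, put
\[
u_1=[z^{(N)},u_0,u_0,v_0^{(N)}]_0,\qquad v_1=[z^{(N)},v_0^{(N+2)}]_0 .
\]
Then $u_1\in K_1$ and $v_1\notin K_1$. By Lemma~\ref{lem:sim}(b),
\[
v_1\preceq_k[z^{(N+2)},v_0^{(N)}]_0\preceq_k u_1\preceq_k v_1 .
\]
This proves \eqref{f:pair} for $j=1$.

Given \eqref{f:pair} for some $j\leq D$, call $U=u_js_j$ and $V=v_js_j$ \emph{blocks},
and put
\[
u_{j+1}=\mathtt2s_j(UV)^N\,U\,\underline{U}\,(UV)^N\mathtt2,\qquad
v_{j+1}=\mathtt2s_j(UV)^N\,U\,\underline{V}\,(UV)^N\mathtt2 .
\]
Both lie in $D_{j+1}$, and only the first lies in $K_{j+1}$. Since $U\sim_{j-1}V$,
Lemma~\ref{lem:sim}(a,b) shows that two products of blocks are $\sim_{j-1}$-equivalent if
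they have equally many blocks, or at least $N$ blocks each. In particular,
$u_{j+1}\sim_{j-1}v_{j+1}$.

It remains to match factorizations. A position outside the underlined block is matched
with the corresponding position of the other word. A position in the underlined $U$ is
matched with the same offset in the block $U$ just before the underlined $V$. A position
in the underlined $V$ is matched with the same offset in the block $V$ two places before
the underlined $U$. In the first case, the two words have equally many complete blocks on
each side of the position. In the other cases, they have at least $N$ on each side. So
the prefixes are $\sim_{j-1}$-equivalent, and so are the suffixes. Hence
$u_{j+1}\sim_jv_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:depth} and~\ref{thm:undec} and of
Corollary~\ref{cor:size}]
Adding or removing the empty word affects neither positivity nor first-order
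definability. So Theorem~\ref{thm:depth} follows from Lemma~\ref{lem:amp}(ii), applied to
the language in (K2), and Lemma~\ref{lem:context}.

For Theorem~\ref{thm:undec}, take a regular language $L$ and decide whether it is upward
closed and first-order definable. If not, it is not positive. Otherwise, compute a
defining sentence and apply Lemma~\ref{lem:amp}, with $d=2$ for the two classes of
programs. The resulting formula is expressible in the class at hand iff $L$ is positive.
By (K2), this is undecidable.

Equality of the sets of models is decidable by Lemma~\ref{lem:fo}. A computable size bound
would thus let us decide the problem of Theorem~\ref{thm:undec} by trying finitely many
programs. This proves the corollary.
\end{proof}

\subsection*{Rules with auxiliary atoms}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Lengths $\lambda\geq m$.}
We check the hypotheses of Lemma~\ref{lem:context}(a) for
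\eqref{r:fact}--\eqref{r:back}. By \eqref{r:fact}, each model has the form
$M=\tuple{\bH\cup\bY,\bT\cup\bX_\lambda}$, where $\tuple{\bT,\bT}$ is a model of
$\varphi$. Every total $M$ of this form is a model: $x$ holds at times $0$ and $\lambda$,
and the check digits alone make $R$ members of $\Lst$ true at each anchor.

Call $M$ \emph{balanced} if exactly $R$ members of $\Lst$ hold at each anchor. For each
time point $i$, there is an anchor $i+j$ with $0\leq j<2m$. If $M$ is balanced, then
$\Th_R(\Lst\setminus\prev^ja)$ holds at any such anchor iff $a\notin H_i$. So the
formulas \eqref{f:dec} are decoders in every balanced $M$.

Let $M$ be a non-total model. By \eqref{r:sat}, $x\notin Y_0$, and so
$x\notin Y_\lambda$ by \eqref{r:back}. Then \eqref{r:final} gives $\bH\neq\bT$. Rules
\eqref{r:fact} and \eqref{r:over} show that $M$ is balanced and satisfies $\varphi^+$.
Hence $\tuple{\bH,\bT}$ is a model of $\varphi$.

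Conversely, let $\tuple{\bH,\bT}$ be a non-total model of $\varphi$. At each anchor, some
number $c\leq2mn\leq R$ of the members $\prev^ja$ of $\Lst$ hold. Let $\bY$ write $R-c$
in binary on the check digits of that anchor, and let it be empty elsewhere. This is
possible because different anchors have disjoint check digits. The resulting $M$ is
balanced, so it satisfies $\varphi^+$ and, by persistence, \eqref{r:fact}. Neither $0$ nor
$\lambda$ carries a check digit, so the bodies of \eqref{r:over}--\eqref{r:back} are
false in $M$ wherever these rules apply. As the total HT-trace above $M$ is a model, so
is $M$.

\emph{All lengths.}
Let $\sigma=\neg\Next^m\top$, which holds at time $0$ iff $\lambda<m$. Add the disjunct
$\sigma$ to the head of \eqref{r:fact}, and the conjunct $\prev^m\top$ to the body
$\alwP\tot_{\At}$ of \eqref{r:final}. Let $\Lst'$ list all $\Next^ja$ with $a\in\At$ and
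$0\leq j<m$. Add the rules
\[
\sigma\to\alw\neg x,\qquad
\sigma\wedge\Th_t(\Lst')\to\Th_{t+1}(\Lst')\vee\varphi_t^+\quad(0\leq t\leq mn),
\]
where $\varphi_t^+$ is obtained from Definition~\ref{def:elim} with
$\bar a=\bigvee_{j<m}\prev^j(\Ini\wedge\Th_t(\Lst'\setminus\Next^ja))$.

Nothing changes for $\lambda\geq m$. For $\lambda<m$, the first new rule makes $x$ false
everywhere, and then the five earlier rules hold trivially. The expressions $\bar a$ for
index $t$ are decoders whenever $\sum_i|H_i|=t$. So the remaining new rules hold iff both
$\tuple{\bH,\bT}$ and $\tuple{\bT,\bT}$ satisfy $\varphi$. By persistence,
Lemma~\ref{lem:context}(a) applies again.

Finally, the minimality of $r$ gives $R\leq4mn$, so both lists have length $O(mn)$.
Definition~\ref{def:elim} produces formulas of size
$O(|\varphi|^2+|\varphi|\max_a|\bar a|)$. Hence the construction takes polynomial time.
\end{proof}

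\begin{lemma}[Exchange]\label{lem:exchange}
Let $M\sqsubseteq M'$ be models of a past-future program, and let $N$ agree with $M$ up to
time $k$ and with $M'$ afterward. Then $N$ is a model.
\end{lemma}

\begin{proof}
We have $M\sqsubseteq N\sqsubseteq M'$, and all three have the same there-part. Suppose a
rule applies at time $i$ and its body holds there in $N$. If $i\leq k$, the body holds in
$M$, as it has no future operators. So the head holds in $M$, and thus in $N$. If $i>k$,
the body holds in $M'$, and so does the head. Having no past operators, the head also
holds in $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
\emph{Necessity and decidability.}
Let a past-future program express $\varphi$, and let $\tuple{\bH,\bT}$ be a model of
$\varphi$. By persistence and Lemma~\ref{lem:context}(b), it extends to a model $M$ of the
program. Apply Lemma~\ref{lem:exchange} to $M$ and the total model above it. By
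Lemma~\ref{lem:context}(b) again, $\tuple{\bH^{[k]},\bT}$ is a model of $\varphi$. So
$\varphi$ is causal.

Substituting $a^h(y)\vee(k<y\wedge a^t(y))$ for $a^h(y)$ in $\varphi^h$ expresses truth in
$\tuple{\bH^{[k]},\bT}$. So causality is the validity of a first-order sentence on finite
words, which is decidable.

\emph{The program.}
Let $\varphi$ be causal. In this proof, let $q=\lceil\frac12\log(2n+1)\rceil$ and
$R=4^q-1\geq2n$. The auxiliary atoms are $x_1,\dots,x_q$ and three \emph{markers}
$\mathsf f,\mathsf e,\mathsf o$ (first, even, odd). For an HT-trace
$\tuple{\bH\cup\bY,\bT\cup\bX}$ and $i\geq1$, put
\[
W_i=|H_{i-1}|+|H_i|+\sum_{x_j\in Y_{i-1}}2^{j-1}+\sum_{x_j\in Y_i}2^{q+j-1}.
\]
By Lemma~\ref{lem:compile}(a), we can impose the following positive conditions.
\begin{itemize}
\item[(P1)] $X_i=\Aux$ for all $i$, and $\tuple{\bT,\bT}$ is a model of $\varphi$.
\item[(P2)] For all $i<i'$, state $i$ is total or $Y_{i'}$ contains $\mathsf e$ or
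$\mathsf o$.
\item[(P3)] For all $i\geq1$, $Y_i$ contains $\mathsf f$ or $\mathsf o$, or $W_i\geq R$.
\end{itemize}
We further forbid each of the following at every time $k$ whose state is not total.
\begin{itemize}
\item[(N1)] $Y_k$ does not contain exactly one marker.
\item[(N2)] $\mathsf f\in Y_k$ and $H_k=T_k$.
\item[(N3)] $\mathsf o\in Y_k$, and either $k=0$ or $Y_{k-1}$ contains $\mathsf f$ or
$\mathsf o$.
\item[(N4)] $\mathsf e\in Y_k$, and either $k=0$ or $\mathsf e\in Y_{k-1}$ or $W_k>R$.
\item[(N5)] For some $j\leq k$, we have $\mathsf f\in Y_j$, each $Y_i$ with $j<i\leq k$
contains $\mathsf e$ or $\mathsf o$, and $\psi(j,k)$ holds.
\end{itemize}
To define $\psi(j,k)$, take a first-order sentence stating that an HT-trace is not a model
of $\varphi$, with negations only directly before predicates $a^h$. Replace each
unnegated $a^h(y)$ by $(y\leq k\wedge a^h(y))\vee(k<y\wedge a^t(y))$. Replace each
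$\neg a^h(y)$ by the following case distinction:
\begin{itemize}
\item if $y<j$ or $y>k$, then $a^f(y)$;
\item if $y=k$, then $a\notin H_k$;
\item if $j\leq y<k$, then for some $i\in\{y,y+1\}$ with $i\geq1$ and $\mathsf e\in Y_i$,
the sum $W_i$ without the contribution of $a$ at time $y$ is at least $R$.
\end{itemize}
Once the state at time $k$ is fixed, all references to it become constants. Each of
(N1)--(N5) is then a positive formula that ignores the here-part after $k$. So
Lemma~\ref{lem:compile}(b), applied to every non-total state, yields a past-future
program $P$ that imposes exactly these requirements.

\emph{Correctness.}
Consider a non-total HT-trace that satisfies (P1)--(P3) and avoids (N1)--(N4). Its total
states contain all three markers, and its other states contain exactly one. Let $j_0$ be
its first non-total time point. By (N3) and (N4), a non-total state marked $\mathsf e$ or
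$\mathsf o$ has a non-total predecessor. So state $j_0$ is marked $\mathsf f$, and
$H_{j_0}\neq T_{j_0}$ by (N2). By (P2), every later non-total state is marked $\mathsf e$
or $\mathsf o$. Hence the non-total time points form an interval $[j_0,l]$. By (N3) and
(N4), their markers read $\mathsf f,\mathsf e,\mathsf o,\mathsf e,\mathsf o,\dots$. By (P3)
and (N4), $W_i=R$ at each $i\in[j_0,l]$ marked $\mathsf e$.

For $k\in[j_0,l]$, the only $j$ meeting the marker conditions of (N5) is $j_0$. For
$j_0\leq y<k$, exactly one of $y$ and $y+1$ is marked $\mathsf e$, so the third case above
holds iff $a\notin H_y$. Also, $H_y=T_y$ for $y<j_0$. Therefore
\begin{equation}\label{f:viol}
\text{(N5) holds at $k$}\quad\text{iff}\quad
\tuple{\bH^{[k]},\bT}\text{ is not a model of }\varphi .
\end{equation}
Since $\bH^{[l]}=\bH$, every non-total model of $P$ restricts to a model of $\varphi$ with
$\bH\neq\bT$. The total models of $P$ are exactly the total HT-traces satisfying (P1).

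Conversely, let $\tuple{\bH,\bT}$ be a non-total model of $\varphi$, and let $j_0$ be least
with $H_{j_0}\neq T_{j_0}$. Put $X_i=\Aux$ for all $i$, and $Y_i=\Aux$ for $i<j_0$. Mark
the times $j_0,\dots,\lambda$ with $\mathsf f,\mathsf e,\mathsf o,\mathsf e,\dots$. For
each $i\geq j_0$ marked $\mathsf e$, write $R-|H_{i-1}|-|H_i|$ in binary on the atoms $x_j$
at times $i-1$ and $i$. These pairs of time points are disjoint. The result satisfies
(P1)--(P3) and avoids (N1)--(N4). It avoids (N5) by \eqref{f:viol} and causality. So $P$
expresses $\varphi$ by Lemma~\ref{lem:context}(a). This proves parts 1 and 2.

\emph{The lower bound.}
The truth of $\theta_n$ at time $0$ depends only on states $0$ and $1$, and it is
guaranteed if state $1$ is total. So $\theta_n$ is causal.

Let a past-future program $P$ express $\theta_n$ at a length $\lambda\geq1$. Let
$T_i=\At$ for all $i$, and take $\bX$ from Lemma~\ref{lem:context}(b). For
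$0\leq j,j'<n$, put
\[
\bH_{j,j'}=\{a_1,\dots,a_j\},\ \{a_1,\dots,a_{j'}\},\ \At,\ \dots,\ \At .
\]
Then $\tuple{\bH_{j,j'},\bT}$ is a model of $\theta_n$ iff $j'\leq j$. So for each $j<n$,
$P$ has a model $M_j=\tuple{\bH_{j,j}\cup\bY^j,\bT\cup\bX}$.

The traces $\bY^j$ are pairwise distinct. Indeed, if $\bY^j=\bY^{j'}$ with $j<j'$, then
$M_j\sqsubseteq M_{j'}$. By Lemma~\ref{lem:exchange} with $k=0$,
$\tuple{\bH_{j,j'}\cup\bY^j,\bT\cup\bX}$ is then a model of $P$. This contradicts
Lemma~\ref{lem:context}(b).

By Lemma~\ref{lem:exchange} with $k=1$, we may choose each $M_j$ to be total after time
$1$. Then there are at most $4^{|\Aux|}$ possibilities for $\bY^j$, and so
$4^{|\Aux|}\geq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
We showed in the proof of Theorem~\ref{thm:one} that \eqref{r:fact}--\eqref{r:back}
express $\varphi$ at all lengths $\lambda\geq m$. Rules \eqref{r:over}, \eqref{r:final}
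and \eqref{r:sat} are past-future rules. By Lemmas~\ref{lem:fo}
and~\ref{lem:compile}(a), rule \eqref{r:fact} can be replaced by a past-future rule with
the same models.

For the lower bound, suppose that $P\cup\{\alw\ev x\to x\}$ expresses $\theta_n$ at a
length $\lambda\geq1$. Obtain models $M_0,\dots,M_{n-1}$ of this program from
Lemma~\ref{lem:context}(b) as above. If $\bY^j=\bY^{j'}$, then exchanging $M_j$ and
$M_{j'}$ leaves the values of $x$ untouched, and so it also preserves
$\alw\ev x\to x$. Hence the $\bY^j$ are again pairwise distinct, which gives
$2^{\lambda+1}\geq n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aguado et al.(2019)]{aguado19}
F.~Aguado, P.~Cabalar, J.~Fandinno, D.~Pearce, G.~P\'erez, and C.~Vidal. 2019.
Forgetting auxiliary atoms in forks. \emph{Artificial Intelligence} 275, 575--601.

\bibitem[Aguado et al.(2023)]{aguado23}
F.~Aguado, P.~Cabalar, M.~Di\'eguez, G.~P\'erez, T.~Schaub, A.~Schuhmann, and C.~Vidal. 2023.
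Linear-time temporal answer set programming.
\emph{Theory and Practice of Logic Programming} 23(1), 2--56.

\bibitem[Ajtai et al.(1983)]{aks83}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. 1983.
Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3(1), 1--19.

\bibitem[Berger(1961)]{berger61}
J.~M.~Berger. 1961. A note on error detection codes for asymmetric channels.
\emph{Information and Control} 4(1), 68--73.

\bibitem[Berkowitz(1982)]{berkowitz82}
S.~Berkowitz. 1982. On some relationships between monotone and non-monotone circuit
complexity. Technical report, University of Toronto.

\bibitem[Cabalar(2010)]{cabalar10}
P.~Cabalar. 2010. A normal form for linear temporal equilibrium logic.
In \emph{Proceedings of JELIA 2010}, 64--76.

\bibitem[Cabalar et al.(2023)]{cadilasc23}
P.~Cabalar, M.~Di\'eguez, F.~Laferri\`ere, and T.~Schaub. 2023.
Past-present temporal programs over finite traces. arXiv:2307.12620.

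\bibitem[Cabalar and Ferraris(2007)]{cabfer07}
P.~Cabalar and P.~Ferraris. 2007. Propositional theories are strongly equivalent to logic
programs. \emph{Theory and Practice of Logic Programming} 7(6), 745--759.

\bibitem[Cabalar et al.(2018)]{cakascsc18}
P.~Cabalar, R.~Kaminski, T.~Schaub, and A.~Schuhmann. 2018.
Temporal answer set programming on finite traces.
\emph{Theory and Practice of Logic Programming} 18(3--4), 406--420. arXiv:1804.10227.

\bibitem[Di\'eguez et al.(2026)]{dieguez26}
M.~Di\'eguez, S.~Hahn, T.~Schaub, and I.~St\'ephan. 2026.
Reducing arbitrary metric temporal formulas into logic programs under answer set
semantics. arXiv:2605.30618.

\bibitem[Diekert and Gastin(2008)]{diegas08}
V.~Diekert and P.~Gastin. 2008. First-order definable languages.
In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 261--306.

\bibitem[Eiter and Gottlob(1995)]{eitgot95}
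T.~Eiter and G.~Gottlob. 1995. On the computational cost of disjunctive logic programming:
Propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15, 289--323.

\bibitem[Eiter et al.(2005)]{eitowo05}
T.~Eiter, H.~Tompits, and S.~Woltran. 2005. On solution correspondences in answer-set
programming. In \emph{Proceedings of IJCAI 2005}, 97--102.

\bibitem[Gabbay(1987)]{gabbay87}
D.~Gabbay. 1987. The declarative past and imperative future: Executable temporal logic for
interactive systems. In \emph{Temporal Logic in Specification}, LNCS 398, 409--448.

\bibitem[Kamp(1968)]{kamp68}
H.~Kamp. 1968. \emph{Tense Logic and the Theory of Linear Order}.
Ph.D. thesis, University of California, Los Angeles.

\bibitem[Kuperberg(2023)]{kuperberg23}
D.~Kuperberg. 2023. Positive first-order logic on words and graphs.
\emph{Logical Methods in Computer Science} 19(3). arXiv:2201.11619.

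\bibitem[Kuperberg and Moreau(2024)]{kupmor24}
D.~Kuperberg and Q.~Moreau. 2024. Positive and monotone fragments of FO and LTL.
arXiv:2406.17693.

\bibitem[Lifschitz et al.(1999)]{litatu99}
V.~Lifschitz, L.~R.~Tang, and H.~Turner. 1999. Nested expressions in logic programs.
\emph{Annals of Mathematics and Artificial Intelligence} 25, 369--389.

\bibitem[Markov(1958)]{markov58}
A.~A.~Markov. 1958. On the inversion complexity of a system of functions.
\emph{Journal of the ACM} 5(4), 331--334.

\bibitem[Straubing(1994)]{straubing94}
H.~Straubing. 1994. \emph{Finite Automata, Formal Logic, and Circuit Complexity}.
Birkh\"auser.

\bibitem[Thomas(1982)]{thomas82}
W.~Thomas. 1982. Classifying regular events in symbolic logic.
\emph{Journal of Computer and System Sciences} 25(3), 360--376.

\bibitem[Thomas(1984)]{thomas84}
W.~Thomas. 1984. An application of the Ehrenfeucht--Fra\"iss\'e game in formal language
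theory. \emph{M\'emoires de la Soci\'et\'e Math\'ematique de France} 16, 11--21.

\end{thebibliography}
\end{document}
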